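# Exact Fully-Dynamic Decision Trees in Polylogarithmic Time on I.I.D. Data

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a deterministic algorithm that maintains, under insertions and deletions of labeled examples, exactly the tree of height $h$ that CART would build from the current examples with the Gini criterion. Suppose the examples are i.i.d. from an arbitrary unknown distribution, and the schedule of insertions and deletions does not depend on their values. Then the expected amortized time per update is $d\,(h\log(nd))^{O(h^2)}$, where $d$ is the number of real-valued features and $n$ is the largest size of the dataset. For every fixed height this is optimal up to polylogarithmic factors. We assume no gap between splits, no density and no label noise. The bound rests on a structural theorem: although the greedy tree may change very often, only polylogarithmically many distinct nodes are expected to appear in it while a constant fraction of the data is replaced. For adversarial examples, we show that the OMv conjecture forces time $n^{1/2-o(1)}$ already when $d=h=2$.

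## 1 Introduction

The decision trees used in practice are grown greedily. CART [3], for instance, splits the examples at each node on the feature and threshold of largest Gini gain, and recurses up to a prescribed height. When examples are added and removed, one would like to hold at all times the tree that this procedure would return if run from scratch. Such a tree inherits every property of the offline method, and it depends neither on the order of the updates nor on deleted examples. The problem goes back at least to Utgoff [21].

Bressan, Damay and Sozio [4] gave the first fully dynamic decision tree algorithm with small update time. They single out exact maintenance as the natural goal, and leave open whether it can be done efficiently. The difficulty is that two splits can be so close in gain that a few updates exchange them, and each exchange invalidates everything below. They therefore let each split miss the best gain by an additive $\epsilon$, and obtain amortized time $d\operatorname{poly}(h,\log n,1/\epsilon)$. Bressan and Sozio [5] obtained worst-case bounds, and showed that under standard conjectures a polynomial dependence on $1/\epsilon$ is unavoidable. Their lower bounds concern adversarial examples. They leave open the case of i.i.d. examples, which is the usual setting of learning theory and of Hoeffding trees [8].

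Near-ties do not disappear on i.i.d. data. If two features are equally informative, the difference of their gains behaves like a random walk, which changes sign about $\sqrt n$ times in $n$ steps (compare [17]). Rebuilding at every change then costs about $\sqrt n$ per update. With real-valued features, moreover, the best threshold typically has many close competitors.

We show that the exact tree can nevertheless be maintained in polylogarithmic time, because it keeps returning to nodes it has used before. Our contributions are as follows.

- We prove that, for every distribution, the expected number of distinct nodes that appear in the greedy tree during $m/2$ updates to $m$ examples is $(h\log(md))^{O(h^2)}$ (Lemma 3.2).
- We present MemoDT, an algorithm that holds the exact greedy tree on every update sequence. On i.i.d. examples its expected amortized update time is $d\,(h\log(nd))^{O(h^2)}$ (Theorem 3.1). The schedule of updates is arbitrary. In particular, it may be any of the incremental, sliding window and random update schedules of [4].
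- We show that the same task on adversarial examples is polynomially hard under the OMv conjecture, even with two features and height two (Theorem 5.1).

**Related Work.** ID5R [21], ITI [22] and BOAT [10] maintain the exact tree by restructuring or rebuilding it when a split changes. To our knowledge, no polylogarithmic update time was known for them or for any other exact method on real-valued features. For binary features one can tabulate all possible nodes, at a cost of $d^{O(h)}$ per update. Hoeffding trees and their variants [8, 14] assume i.i.d. insertions, but only approximate the offline tree. Recent streaming algorithms [19, 20] compute approximate single splits. HedgeCut [18], DaRE [6] and DynFrs [24] support exact deletion, but gain their speed by replacing CART with randomized split rules.

Several of our ingredients have precedents. Alternative subtrees are kept in [13, 18]. Bounding near-ties through a small change of the input distribution is in the spirit of the isolation lemma [16], of winner gaps in smoothed analysis [2], and of Chatterjee's coupling method [7]. We use sparse covers [1] built from exponential shifts [15], and a form of the boundary point lemma of Fayyad and Irani [9].

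## 2 Preliminaries

Proofs omitted from the main text are in the Appendix. An example is a pair $(x,y)\in\mathbb R^d\times\{0,1\}$, and it is *positive* if $y=1$. Copies of an example in a multiset count as distinct elements. Comparisons of feature values and arithmetic on counters take constant time.

A *side* is a set of the form $\{x_j\le t\}$ or $\{x_j>t\}$. We identify it with the examples it contains, and write $\bar a$ for the complement of a side $a$. Sides are ordered by $j$, then by $t$, then with $\le$ before $>$.

Let $Q$ be a finite multiset of examples with weights $w_q\ge0$, equal to $1$ by default. Write $w(T)=\sum_{q\in T}w_q$, and let $Q_y$ be the part of $Q$ with label $y$. The *four counts* of a side $a$ are $w(a\cap Q_y)$ and $w(\bar a\cap Q_y)$ for $y=0,1$. Put
$$n_Q=w(Q),\quad p=\frac{w(Q_1)}{n_Q},\quad n_a=w(a\cap Q),\quad u_a=w(a\cap Q_1),\quad \mu_a=\frac{u_a}{n_a},\quad s_a=\sqrt{n_an_{\bar a}} .$$

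**Definition 2.1.** A side $a$ is *proper* if $s_a>0$. Its *score* and *slope* are then
$$F(a)=\frac{u_a-p\,n_a}{s_a}=(\mu_a-\mu_{\bar a})\frac{s_a}{n_Q},\qquad \theta_a=\frac{\mu_a+\mu_{\bar a}}2 .$$
If both labels have positive weight and a proper side exists, the *winner* is the first proper side of maximum score. Otherwise there is no winner.

The Gini gain of the split $\{a,\bar a\}$ is $2F(a)^2$, and $F(\bar a)=-F(a)$. So the winner has nonnegative score, and it gives the first split of maximum gain. Its threshold is a feature value in $Q$. Scores do not change if all weights are scaled, or if the labels are exchanged and every side is complemented.

Let $\phi_a(q)=1$ if $q$ is positive and in $a$, or negative and outside $a$. Let $\phi_a(q)=-1$ otherwise. For two sides $a,b$ define
$$D_y=(a\triangle b)\cap Q_y,\qquad A_y(w)=\sum_{q\in D_y}\phi_a(q)\,w_q .$$
Thus $A_y$ is the advantage of $a$ over $b$ in classifying label $y$. Note that $\phi_b=-\phi_a$ on $D_y$.

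**Lemma 2.2.** *Suppose there is a winner. Let $a$ be a side of maximum score and $b$ any side.*

1. *We have $0<\theta_a<1$ and $(1-\theta_a)A_1(w)+\theta_aA_0(w)\ge0$.*
2. *We have $(1-\Theta)A_1(w)+\Theta A_0(w)\ge0$, where $\Theta=p+F(a)\dfrac{n_Q-n_a-n_b}{s_a+s_b}$.*

*Moreover, for every proper side $a$:*

3. *The derivative of $F(a)$ in each of the four counts is at most $3/(2s_a)$ in absolute value. If $u_a$ and $n_a$ both grow at unit rate while $p$ and $n_Q$ are fixed, then $F(a)$ grows at rate $(1-\theta_a)/s_a$.*

**Decision trees.** The *greedy tree* $\mathrm{Greedy}(S)$ of height $h\ge1$ is defined top-down. A node at depth $h$, or whose examples have no winner, is a leaf with the majority label ($0$ in case of a tie). Any other node splits its examples into the winner and its complement. The *path* of a node is the sequence $\pi$ of sides leading to it, and $S\cap\pi$ denotes the examples lying in all of them.

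Stopping rules based on the size, impurity or gain of a node, including those of [4], only truncate this tree. They can be applied afterwards in time $O(2^h)$.

**Algorithms.** The active set $S$ starts empty, and each update inserts or deletes one example. An algorithm is *exact* if it holds $\mathrm{Greedy}(S)$ after every update. A *schedule* is a sequence of index sets $I_0=\emptyset,I_1,I_2,\dots$ in which consecutive sets differ in one element. An update sequence is *i.i.d.* if its active sets are $\{Z_i:i\in I_t\}$, where $Z_1,Z_2,\dots$ are i.i.d. from some distribution $\mathcal D$ and independent of the schedule. We always condition on the schedule.

**Probability.** We use two standard facts, for $L\ge1$.

- *Bernstein's inequality.* A sum of independent variables bounded by $O(1)$, with variance $\sigma^2$, is within $O(\sigma\sqrt L+L)$ of its mean except with probability $2e^{-L}$. The bound for sampling with replacement also holds without replacement [12].
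- *The VC inequality* [23]. Suppose a family of sets cuts at most $\Pi$ distinct subsets from any $2r$ points. Except with probability $4\Pi e^{-L}$, every member $T$ contains $r\mathcal D(T)\pm O(\sqrt{rL})$ out of $r$ i.i.d. points.

We also need a change of measure.

**Lemma 2.3.** *Let $L\ge2$ and let $\mathbb P$ be a product distribution on a finite space. Let $\tilde{\mathbb P}$ have density $\prod_i(1+\xi_i)$ with respect to $\mathbb P$, where $\xi_i$ depends only on coordinate $i$. Suppose $\mathbb E\xi_i=0$, $-1\le\xi_i\le1/L$ and $\sum_i\mathbb E\xi_i^2\le1/L$. Then $\tilde{\mathbb P}(\mathcal E)\le8(\mathbb P(\mathcal E)+e^{-L})$ for every event $\mathcal E$.*

## 3 An Exact Fully Dynamic Decision Tree Algorithm

**Theorem 3.1.** *There is a deterministic algorithm that is exact on every update sequence and labels any point in time $O(h)$. On every i.i.d. update sequence whose active sets have size at most $n$, its expected amortized time per update is*
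$$d\,\big(h\log(nd)\big)^{O(h^2)},$$
*and its expected space at any time is $nd\,(h\log(nd))^{O(h^2)}$. The constants are absolute, and the algorithm does not know $\mathcal D$.*

For fixed $h$, the time is within polylogarithmic factors of the time needed to read an example. For $d\le n^{O(1)}$ it is $d\cdot n^{o(1)}$ whenever $h=o(\sqrt{\log n/\log\log n})$.

MemoDT works in *epochs*. An epoch that starts with $m\ge2$ active examples lasts $\lfloor m/2\rfloor$ updates, so $m/2\le|S|\le3m/2$ throughout. If $m<2$, the next update is handled from scratch. Within an epoch we put
$$L=\lceil C\,h\ln(dm)\rceil,$$
where $C$ is a sufficiently large absolute constant. Constants hidden in $O(\cdot)$ do not depend on $C$, except in Theorem 3.1. *With high probability* (w.h.p.) means with failure probability $(dm)^{O(h)}e^{-L}$, which is at most $e^{-L/2}$.

The algorithm never discards a node during an epoch. For each path $\pi$ that has appeared, it keeps a *tracker*, a data structure that maintains the label counts and the winner of $S\cap\pi$. The trackers are stored in a trie, and the current tree is read off from them.

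```
Algorithm 1  MemoDT.Update(u)
1  apply the update u to S
2  pass u and |S| to every stored tracker
3  if the epoch is over then discard all trackers and set m ← |S|
4  T ← Build(empty path)

Algorithm 2  MemoDT.Build(π)
1  if π has no tracker then create one from S and store it
2  if π has length h, or its tracker reports no winner, then
3      return a leaf with the majority label
4  (j,t) ← feature and threshold of the winner
5  return a node with split (j,t) and subtrees
          Build(π,{x_j ≤ t}) and Build(π,{x_j > t})
```

The analysis needs two facts: there are few trackers, and each is cheap. The first is the heart of the paper and is proved in Section 4. The second is proved in Appendix A.2.

**Lemma 3.2.** *On an i.i.d. sequence, the expected number of distinct paths that appear in $\mathrm{Greedy}(S)$ during an epoch is $L^{O(h^2)}$.*

**Lemma 3.3.** *There is a deterministic tracker that is always correct, uses space $O(dmL)$, and takes total time $(dmh)^{O(1)}$ until the epoch ends. On an i.i.d. sequence, w.h.p. the total time is $O(dmL^6)$, simultaneously for all paths and creation times.*

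**Proof of Theorem 3.1.** Build follows the definition of $\mathrm{Greedy}(S)$, so the algorithm is exact. The tree is stored explicitly, which gives the labeling time.

Apart from the work of the trackers, a call to Build costs $O(L)$ per node, and every node has a tracker. So on the event of Lemma 3.3, an epoch costs $O(dmL^6)$ times the number of distinct paths. That number never exceeds $2^{h+1}m$. The complementary event therefore contributes at most $2^{h+1}(dmh)^{O(1)}e^{-L/2}\le1$ to the expected cost.

By Lemma 3.2, the expected cost of the epoch is $dmL^{O(h^2)}$, and so is its expected space. A complete epoch contains $\Omega(m)$ updates. The last epoch is preceded by at least $m$ updates, to which we charge its cost. ∎

## 4 Counting the Paths

We first replace the update sequence by a static experiment. Fix a multiset $P$ of $N\le3m$ examples. In this section we only consider the at most $2dN$ sides whose thresholds are feature values in $P$. A *test set* consists of the examples of $P$ that have a given label and lie in at most $h+1$ given sides. There are $(dm)^{O(h)}$ test sets. For $f\in\mathbb R^P$ let
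$$\|f\|_\delta=\max_{T\text{ a test set}}\frac{|f(T)|}{\sqrt{1+\delta|T|}} .$$
We identify subsets of $P$ with vectors in $\{0,1\}^P$.

**Definition 4.1.** A *$\delta$-restriction* is a pair $(r,W)$, where $r\in\{0,1\}^P$ is uniform and $W$ contains each example independently with probability $\delta$. A sequence of sides $\pi$ is *$(\delta,B)$-reachable* if there is a *witness* $(z,c)\in\{0,1\}^P\times[\frac12,2]$ such that $z=r$ outside $W$, $\|cz-r\|_\delta\le B$, and $\pi$ is a path of $\mathrm{Greedy}(z)$.

Here $r$ plays the role of the current sample, $W$ that of the examples touched by the next $\Theta(\delta m)$ updates, and $z$ that of a sample seen during those updates. The factor $c$ corrects for the change in size.

The main lemma removes the last level of a path.

**Lemma 4.2.** *Let $\pi$ have length less than $h$, and let $\delta\le L^{-20}$ and $B\le L^2$. Let $\mathcal R_a$ be the event that $\pi$ is $(\delta,B)$-reachable with a witness $(z,c)$ for which $a$ is the winner of $z\cap\pi$. Put $\delta'=L^{15}\delta$ and $B'=B+C_1L$, for a sufficiently large absolute constant $C_1$. Then*
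$$\sum_a\Pr[\mathcal R_a]\le\delta^{-14}\Pr[\pi\text{ is }(\delta',B')\text{-reachable}]+e^{-L/2}.$$

The idea is to bias the sample slightly in favor of $a$. The bias is weak enough to fall under Lemma 2.3. It is strong enough that two sides cannot both be "biased winners" of the same sample, unless they differ in one of a few coarse statistics. The biased events are thus nearly disjoint.

A side has competitors at every distance, so the bias must act at every scale. For each pair of sides, however, it suffices that *one* of the two biases acts on each example where they differ. The next lemma arranges this cheaply. From now on $Q=P\cap\pi$.

**Lemma 4.3.** *For every $k\ge1$ there are sets $U_a^k\subseteq Q$, of size at most $kL^2$, such that for all sides $a,b$ and labels $y$, if $|D_y|\le k$ then $D_y\subseteq U_a^k\cup U_b^k$.*

The score is not linear in the weights. The following lemma shows that this does not matter for two similar sides.

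**Lemma 4.4.** *Let $\delta\le L^{-20}$, and let $a$ and $b$ be the winners of $Q$ under weights $w$ and $w'$ with values in $[0,4]$. Suppose that:*

- *both $w$ and $w'$ give each test set $T\subseteq Q$ weight $|T|\pm L^3\sqrt{|T|}$;*
- *the corresponding unweighted counts of $a$ and $b$ agree within a factor $1+\delta^2$;*
- *the odds $\lambda=\theta_a/(1-\theta_a)$ under $w$ and $\lambda'=\theta_b/(1-\theta_b)$ under $w'$ agree within a factor $1+\delta^2$.*

*Then we cannot have $A_y(w')-A_y(w)\ge\sqrt{\delta|D_y|}>0$ for both labels $y$.*

Both lemmas are proved in Appendix A.3.

**Proof of Lemma 4.2.** Let $k_0=1/(\delta L^4)$ and $U_a=U_a^{k_0}$, so that $\delta|U_a|\le L^{-2}$. The *scales* are the numbers $k=2^ik_0<2N$ with $i\ge1$. There are at most $L$ of them. Let $v_a(q)$ be the largest value of $L^5\sqrt{\delta/k}$ over the scales $k$ with $q\in U_a^k$, or $0$ if there is none. Then
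$$v_a(q)\le L^7\delta,\qquad\sum_qv_a(q)^2\le L^{13}\delta. \tag{1}$$
If $|D_y|>k_0$, we can apply Lemma 4.3 at the scale with $|D_y|\le k<2|D_y|$. This gives
$$v_a(D_y)+v_b(D_y)\ge L^5\sqrt{\delta|D_y|/2}. \tag{2}$$

*The bias.* Let $\mathbb P$ be the following distribution on triples $(r,W,W')$ with $W\subseteq W'$. The vector $r$ is uniform. Independently, each example falls in $W$ with probability $\delta$, and in $W'\setminus W$ with probability $\delta'-\delta$. Thus $(r,W)$ is a $\delta$-restriction and $(r,W')$ is a $\delta'$-restriction.

Fix $a$. Form a set $V\subseteq Q$ by taking all of $W\cap U_a$, and each $q\in W'\setminus W$ independently with probability $v_a(q)/(\delta'-\delta)$. Obtain $\tilde r$ from $r$ by giving each $q\in V$ its *favorable* value, which is $1$ if $\phi_a(q)=1$ and $0$ otherwise. Let $\tilde W=W\setminus U_a$.

The triple $(\tilde r,\tilde W,W')$ has density $\prod_q(1+\xi_q)$ with respect to $\mathbb P$. At a triple $(r,W,W')$,
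$$\xi_q=\begin{cases}0&q\notin W',\\ -\mathbf 1[q\in U_a]&q\in W,\\ \big(v_a(q)+2\delta\mathbf 1[q\in U_a]\big)/(\delta'-\delta)&q\in W'\setminus W,\ r_q\text{ favorable},\\ -v_a(q)/(\delta'-\delta)&q\in W'\setminus W,\ r_q\text{ unfavorable}.\end{cases}$$
By (1), we have $\xi_q\le1/L$ and
$$\sum_q\mathbb E\xi_q^2\le\delta|U_a|+\frac{2L^{13}\delta+8\delta^2|U_a|}{\delta'-\delta}=O(L^{-2}).$$
So Lemma 2.3 applies.

*The biased event.* Let $\mathcal E_a$ be the set of triples $(r,W,W')$ for which some $(z,c)$ has the following four properties.

- **(E1)** $(z,c)$ witnesses that $\pi$ is $(\delta',B')$-reachable from $(r,W')$, and $a$ is the winner of $z\cap\pi$.
- **(E2)** $W\cap U_a=\emptyset$, and $\phi_a(q)(r_q-z_q)\ge0$ for all $q\in Q\setminus W$.
- **(E3)** For every side $b$ and label $y$,
$$\sum_{q\in D_y}\phi_a(q)(r_q-cz_q)\ge\tfrac14v_a(D_y)-3L^2\sqrt{1+\delta|D_y|}.$$
- **(E4)** $2cz(T)=|T|\pm L^3\sqrt{|T|}$ for every test set $T$.

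We claim that, w.h.p., $\mathcal R_a$ implies $(\tilde r,\tilde W,W')\in\mathcal E_a$. We keep the witness $(z,c)$ of $\mathcal R_a$ and check each property.

For (E1), note that $z=\tilde r$ outside $W'$. By (1) and Cauchy–Schwarz, $|V\cap T|$ has mean at most $\sqrt{\delta'|T|}+1$. So Bernstein's inequality gives $\|\tilde r-r\|_{\delta'}\le C_1L$ w.h.p., and then $\|cz-\tilde r\|_{\delta'}\le B'$.

For (E2), an example outside $\tilde W$ is either in $V$, where $\tilde r$ is favorable, or outside $V\cup W$, where $\tilde r=r=z$.

For (E3), the sum $\sum_{q\in D_y}\phi_a(q)(\tilde r_q-r_q)$ is a sum of independent indicators with mean at least $v_a(D_y)/2$. W.h.p. it is at least $v_a(D_y)/4-O(L)$. Also, $D_y$ is the union of two test sets on each of which $\phi_a$ is constant. Hence $|\sum_{q\in D_y}\phi_a(q)(r_q-cz_q)|\le2B\sqrt{1+\delta|D_y|}$.

For (E4), w.h.p. $2r(T)=|T|\pm O(\sqrt{L|T|})$ for all $T$, and we have $\|cz-r\|_\delta\le L^2$.

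This proves the claim. By Lemma 2.3,
$$\Pr[\mathcal R_a]\le8\,\mathbb P(\mathcal E_a)+(dm)^{O(h)}e^{-L}. \tag{3}$$

*The biased events are nearly disjoint.* Fix a triple $(r,W,W')$. For each $a$ such that the triple lies in $\mathcal E_a$, choose a pair $(z,c)$ as above. The *type* of $a$ consists of:

- the residues of $r(a\cap Q_0)$ and $r(a\cap Q_1)$ modulo $\lfloor k_0\rfloor+1$;
- the value of $\lfloor\log_{1+\delta^2}(\cdot)\rfloor$ on each of the four unweighted counts of $a$ in $Q$, with a separate value for a zero count;
- the value of $\lfloor\log_{1+\delta^2}(\cdot)\rfloor$ on the odds $\theta_a/(1-\theta_a)$ under $z$, which lie in $[\frac1{2N},2N]$.

There are at most $(k_0+1)^2\cdot O(L/\delta^2)^5\le\delta^{-13}$ types. We show that no type occurs twice.

Suppose $a\ne b$ have the same type, with chosen pairs $(z,c)$ and $(z',c')$. By Lemma 2.2(1), their odds $\lambda,\lambda'>0$ satisfy
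$$A_1(z)+\lambda A_0(z)\ \ge\ 0\ \ge\ A_1(z')+\lambda'A_0(z'). \tag{4}$$
Call a label $y$ *small* if $|D_y|\le k_0$, and *large* otherwise.

If $y$ is large, add (E3) for $a$ to (E3) for $b$. The terms in $r$ cancel, since $\phi_b=-\phi_a$ on $D_y$. We have $\delta|D_y|>L^{-4}$, so $\sqrt{1+\delta|D_y|}\le2L^2\sqrt{\delta|D_y|}$. With (2) this gives
$$A_y(c'z')-A_y(cz)\ge\big(L^5/6-12L^4\big)\sqrt{\delta|D_y|}\ge\sqrt{\delta|D_y|}>0. \tag{5}$$

If $y$ is small, then $A_y(r)=\pm\big(r(a\cap Q_y)-r(b\cap Q_y)\big)$ has absolute value at most $k_0$. The residues agree, so $A_y(r)=0$. Furthermore $D_y\subseteq U_a\cup U_b$, and this set is disjoint from $W$. So (E2) for $a$ and for $b$ gives
$$A_y(z)\le0\le A_y(z'). \tag{6}$$

There are now three cases.

**Case 1: both labels are large.** Then (5) and (E4) contradict Lemma 4.4, applied with $w=2cz$ and $w'=2c'z'$.

**Case 2: $y$ is small and $1-y$ is large.** By (4) and (6), $A_{1-y}(z)\ge0\ge A_{1-y}(z')$. This contradicts (5).

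**Case 3: both labels are small.** By (4) and (6), $A_0$ and $A_1$ vanish on both $z$ and $z'$. So $a$ and $b$ have the same four counts under $z$, and also under $z'$. As $a$ wins under $z$, it precedes $b$. As $b$ wins under $z'$, it precedes $a$. This is absurd.

So every triple lies in at most $\delta^{-13}$ of the events $\mathcal E_a$. By (E1), it lies in none unless $\pi$ is $(\delta',B')$-reachable from $(r,W')$. Summing (3) over $a$ proves the lemma. ∎

**Proof of Lemma 3.2.** For $0\le\ell\le h$ let $\delta_\ell=L^{-15\ell-5}$ and $B_\ell=(h+1-\ell)C_1L\le L^2$. Let $R_\ell$ be the expected number of $(\delta_\ell,B_\ell)$-reachable sequences of length $\ell$. If $(\pi,a)$ is reachable, then $\mathcal R_a$ or $\mathcal R_{\bar a}$ holds. Summing Lemma 4.2 over the $(dm)^{O(h)}$ choices of $\pi$ gives
$$R_0\le1,\qquad R_\ell\le2\delta_\ell^{-14}R_{\ell-1}+1 .$$
Hence $R_\ell\le L^{O(h^2)}$, for every $P$.

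It remains to relate the update sequence to restrictions. Fix $\ell\ge1$ and let $\delta=\delta_\ell$. An epoch has at most $2^\ell m$ paths of length $\ell$, which suffices if $m<8L/\delta^2$. Otherwise, cover the epoch by $O(1/\delta)$ windows of at most $\delta m/4$ updates.

Consider a window that starts with $m'\ge m/2$ active examples. Take $N=2m'$ indices that include all indices active at some time in the window, adding unused i.i.d. examples as needed. At least $(1-\delta/2)m'$ of these indices are active throughout the window, and at least as many are inactive throughout. Condition on the multiset $P$ of the $N$ examples. The assignment of examples to indices is then a uniformly random bijection.

Independently of this bijection, draw the sizes of the four classes into which a $\delta$-restriction divides $N$ elements, according to the value of $r$ and membership in $W$. By Hoeffding's inequality [12], w.h.p. both classes outside $W$ have size $(1-\delta)m'\pm\delta m'/2$.

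Now divide the *indices* into four classes of the drawn sizes, by a fixed rule. In the likely case just described, take the class $\{r=1\}\setminus W$ among the indices active throughout, and the class $\{r=0\}\setminus W$ among those inactive throughout. The bijection carries this division to a $\delta$-restriction of $P$ with exactly the right distribution.

Assume the likely case, so that $|W|\le3\delta m'$. Let $z$ be the active set at any time in the window, and let $c=r(P)/z(P)$. Then $z=r$ outside $W$, and $|c-1|\le6\delta$. As a vector on the indices, $cz-r$ does not depend on the bijection. It has sum zero, entries $O(1)$, and squared norm $O(\delta N)$.

A test set $T$ occupies a uniformly random set of $|T|$ indices. By Bernstein's inequality, w.h.p.
$$|(cz-r)(T)|=O\big(\sqrt{\delta|T|L}+L\big)$$
for all test sets and all times in the window. Thus $\|cz-r\|_\delta\le C_1L\le B_\ell$, and every path of length $\ell$ seen in the window is $(\delta_\ell,B_\ell)$-reachable.

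The expected number of such paths is therefore at most $L^{O(h^2)}+2^\ell me^{-L/2}$. Summing over the windows and over $\ell$ proves the lemma. ∎

## 5 A Lower Bound

Conditional lower bounds for adversarial updates, based on 3SUM and Orthogonal Vectors, appear in [5]. We add a short reduction which shows that Theorem 3.1 needs its distributional assumption even when $d=h=2$.

The OMv conjecture [11] concerns an $N\times N$ Boolean matrix $M$ and $N$ Boolean vectors $v$ that arrive one at a time. It states that no algorithm with error probability at most $1/3$ outputs each Boolean product $Mv$ before the next vector arrives in total time $O(N^{3-\eta})$, for any $\eta>0$.

**Theorem 5.1.** *Assume the OMv conjecture, and let $d=h=2$ and $\eta>0$. No algorithm labels points according to $\mathrm{Greedy}(S)$, under arbitrary insertions and deletions, in amortized time $O(n^{1/2-\eta})$ per update and labeling request.*

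**Proof.** Entries of $M$ and $v$ with an index outside $[N]$ are taken to be zero. To place *charge* $c$ at a point means to insert $|c|$ examples there, positive if $c>0$ and negative otherwise. Let $\chi(a)$ be the total charge in $a\cap Q$. Then
$$F(a)=\frac{\chi(a)-\chi(Q)\,n_a/n_Q}{2s_a}.$$

At each $(i,j)\in[N+1]^2$ place charge $M_{ij}-M_{i-1,j}-M_{i,j-1}+M_{i-1,j-1}$. Let $K$ be a large constant multiple of $N^2$. Insert $2K$ examples of each label at $(0,0)$ and at $(0,N+2)$. Insert $K$ examples of each label at $(N+2,0)$ and at $(N+2,N+2)$.

When $v$ arrives, place charge $v_j-v_{j-1}$ at $(0,j)$ for $j\in[N+1]$. To compute $(Mv)_i$, place charge $3$ at $(0,0)$ and $-3$ at $(i+1,0)$. These examples are deleted after use.

At the root the total charge is zero. For integer $t\ge0$, the side $\{x_1\le t\}$ has charge $3$ if $t\le i$, and $0$ otherwise. It holds more than half of the examples, so $s_a$ decreases as it grows. A proper side $\{x_2\le t\}$ has charge $v_t\le1$ and holds about half of the examples. Hence the left child of the root is $Q=S\cap\{x_1\le i\}$, with $\chi(Q)=3$.

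In $Q$, a proper side $a=\{x_1\le t\}$ has score $\frac3{2n_Q}\sqrt{n_{\bar a}/n_a}\le0.1/n_Q$. A proper side $\{x_2\le t\}$ has charge $3+M_{it}+v_t$ and holds about half of $Q$. Its score is $(1.5+M_{it}+v_t\pm0.1)/n_Q$.

So if $(Mv)_i=1$, the set $Q$ is split at some $t$ with $M_{it}=v_t=1$. Its two leaves have charges $5$ and $-2$, and hence different labels. A binary search on the labels of the points $(0,j)$ finds $t$. We output $1$ if and only if the search returns an index $t$ with $M_{it}=v_t=1$, which is always correct.

In total we use $O(N^2\log N)$ requests, and $n=\Theta(N^2)$. The assumed algorithm would solve OMv in time $O(N^{3-2\eta}\log N)$. ∎

## 6 Conclusions and Future Work

On i.i.d. data, greedy Gini trees of fixed height can be made fully dynamic with no approximation and only polylogarithmic overhead. The result is asymptotic: the constants in our analysis are large, and we have not evaluated the algorithm experimentally. The main open question is the dependence on the height. Our bound gives nothing for $h=\Theta(\log n)$, and we do not know whether $d\operatorname{poly}(h,\log n)$ is possible. Other split criteria and more than two labels also remain open.

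## A Appendix

### A.1 Supplementary material for Section 2

**Proof of Lemma 2.2.** Since both labels occur, $0<\theta_a<1$. Substituting $p=(n_a\mu_a+n_{\bar a}\mu_{\bar a})/n_Q$ gives
$$\theta_a=p+F(a)\frac{n_Q-2n_a}{2s_a}. \tag{7}$$
We have $u_b-pn_b\le F(a)s_b$, also when $b$ is not proper, with equality for $b=a$. Hence
$$u_a-u_b\ge p(n_a-n_b)+F(a)(s_a-s_b).$$
Here $u_a-u_b=A_1$ and $n_a-n_b=A_1-A_0$.

By concavity of $x\mapsto\sqrt{x(n_Q-x)}$, we have $s_a-s_b\ge(n_a-n_b)(n_Q-2n_a)/(2s_a)$. With (7) and $F(a)\ge0$, this proves part 1. Part 2 follows from the identity $s_a^2-s_b^2=(n_a-n_b)(n_Q-n_a-n_b)$.

For part 3, take either count inside $a$. The derivative of $\mu_a$ is at most $1/n_a$ in absolute value, and that of $\ln(s_a/n_Q)$ at most $1/(2n_a)$. So the derivative of $F(a)$ is at most $3s_a/(2n_an_Q)\le3/(2s_a)$ in absolute value. The counts outside $a$ are symmetric. The last claim follows by differentiating $(u_a-pn_a)/s_a$ and using (7). It is an algebraic identity, valid whenever $0<n_a<n_Q$. ∎

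**Proof of Lemma 2.3.** Since $e^x\le1+x+x^2$ for $x\le1$, we have
$$\mathbb E(1+\xi_i)^L\le\mathbb Ee^{L\xi_i}\le\exp(L^2\,\mathbb E\xi_i^2).$$
So the $L$-th moment of the density is at most $e^L$. By Hölder's inequality, $\tilde{\mathbb P}(\mathcal E)\le e\,\mathbb P(\mathcal E)^{1-1/L}$. Finally, $x^{1-1/L}\le e\max(x,e^{-L})$ for $x\in[0,1]$, and $e^2<8$. ∎

### A.2 Supplementary material for Section 3

Fix a path $\pi$, and compute scores in $S\cap\pi$. A *candidate* is a set $\{x_j\le v\}$ or $\{x_j\ge v\}$, where $v$ is the $j$-th feature of a positive example of $S\cap\pi$.

If there is a winner, every side $a$ of maximum score agrees on $S\cap\pi$ with a candidate of the same feature and direction. Otherwise the examples of $a$ closest to the threshold would all be negative. Dropping them would give a side $b$ with $A_1=0$ and $A_0<0$, contradicting Lemma 2.2(1).

Let $J=\lceil\log_2m\rceil$ and $g_i=17L\,2^{\lceil i/2\rceil}$ for $0\le i<J$. Given $g=g_i$, call a candidate $a$ *central* if $n_a,n_{\bar a}\ge4g$. In that case put $F^\pm(a)=F(a)\pm12g/s_a$. We first show that few candidates are nearly optimal.

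**Lemma A.1.** *On an i.i.d. sequence, w.h.p. the following holds at all times of the epoch, for every path, every naming of the labels with $p\le2/3$, every $g=g_i$, and every $\kappa\in[-1,1]$. If no central candidate has $F^->\kappa$, then only $O(dg^2L^2)$ candidates are non-central or have $F^+\ge\kappa$.*

**Proof.** Fix a time, and add $|S|$ unused i.i.d. examples to $S$ to obtain a multiset $P$ of size $N$. Given $P$, the set $S$ is distributed as a subset chosen by fair coins, conditioned on having size $N/2$. That event has probability at least $1/(N+1)$, so we may work with independent coins.

Round $\kappa$ up to a multiple of $1/N$. This preserves the hypothesis. Since $s_a\le N$, a candidate that had $F^+\ge\kappa$ now has $F(a)+13g/s_a\ge\kappa$.

We take a union bound over $(dm)^{O(h)}$ choices, fixing the set $P\cap\pi$, the naming of the labels, $g$, $\kappa$, a feature and a direction. We also fix two numbers $n_Q$ and $p\le2/3$, and compute scores as if they were the size and positive fraction of $S\cap\pi$. The true values are among these choices. The score of a candidate now depends only on the coins inside it. Say the direction is $\le$.

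Let $\ell=800^2g^2L$. Scan the feature values of $P\cap\pi$ in increasing order and cut them into blocks, closing a block once it holds at least $\ell$ positive examples. Each block gives at most $\ell$ candidates. Call a block:

- *visited* if it gives a candidate with four nonnegative counts, $n_a,n_{\bar a}\ge6000g$ and $F(a)+13g/s_a\ge\kappa$;
- *crossed* if it gives a central candidate with $F^->\kappa$.

Only $O(g)$ candidates have $n_a$ or $n_{\bar a}$ below $6000g$. So it suffices to show that, w.h.p., either some block is crossed or only $O(L)$ blocks are visited.

Consider block $b\ge2$, and condition on the coins in blocks up to $b-2$. Take $\ell$ positive examples of block $b-1$, and force each into $S$ independently with probability $\beta=1/(800gL)$. Lemma 2.3 applies, with $\xi=\pm\beta$ and $\ell\beta^2=1/L$. The number of examples added has mean $400g$, and lies in $[200g,600g]$ except with probability $e^{-L}$.

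Suppose block $b$ was visited because of candidate $a$, and the number added is in this range. As the examples are added, $s_a$ stays between $\sqrt{0.9}$ and $\sqrt{1.1}$ times its initial value $s$. Both $\mu_a$ and $\mu_{\bar a}$ stay at most $1$, and one of them is at most $p$. Hence $\theta_a\le5/6$. By Lemma 2.2(3), the score rises by more than $31g/s$. As $31>13+12/\sqrt{0.9}$, block $b$ becomes crossed. Therefore, under our conditioning,
$$\Pr[b\text{ is visited}]\le8\Pr[b\text{ is crossed}]+9e^{-L}.$$

Now scan the blocks $b\ge2$ of one parity. Let $X$ be $0$ once one of them is crossed, and otherwise $(9/8)^k$, where $k$ is the number visited so far. Each block multiplies the conditional expectation of $X$ by at most
$$1-\Pr[\text{crossed}]+\tfrac18\Pr[\text{visited}]\le1+2e^{-L}.$$
So $\mathbb EX\le2$ at the end. By Markov's inequality, $9L$ visits without a crossing have probability at most $2(9/8)^{-9L}\le2e^{-L}$. ∎

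**Proof of Lemma 3.3.** The tracker stores $S\cap\pi$ in one balanced search tree per feature, with label counts. The four counts of a candidate are then available in time $O(L)$. The numbers we compare have the form (rational)$/\sqrt{\text{integer}}$, so comparisons are exact.

*Restarts.* The tracker *restarts* when it is created, when $p$ exceeds $2/3$, and when a check below fails. At a restart it names the labels so that $p\le1/2$, and keeps a frozen copy of its search trees. Time $t$ counts all updates since the last restart, and $S^t$ is the active set at time $t$.

*Checks.* Let $T$ range over the sets $\pi\cap\{x_j\le v\}\cap\{y=y_0\}$, with $v\le\infty$. Define
$$E^t(T)=|S^t\cap T|-|S^t|\cdot\frac{|S^0\cap T|}{|S^0|}.$$
When $t$ is a positive multiple of $2^i$, the tracker checks that $|E^t(T)-E^{t-2^i}(T)|\le L2^{i/2}$ for all $T$. As a function of $v$, the change in $|S\cap T|$ has at most $2^i$ steps, and $|S^0\cap T|$ is monotone. So only the ends of the steps need testing, which takes time $O(d2^iL)$.

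Let $t$ be a multiple of $2^i$, let $t\le t'<t+2^i$, and suppose there is no restart up to time $t'$. Splitting time into dyadic intervals gives $|E^{t'}(T)-E^t(T)|\le3L2^{i/2}$ and $|E^t(T)|\le4L\sqrt m$. The ratio $c=|S^t|/|S^{t'}|$ satisfies $c\le3$ and $|c-1|\le2\cdot2^{i/2}/\sqrt m$. Therefore
$$\big|\,c\,|S^{t'}\cap T|-|S^t\cap T|\,\big|=|cE^{t'}(T)-E^t(T)|\le g_i .$$
The tracker runs the same checks with $\ge$ in place of $\le$. After scaling by $c$, each of the four counts of a candidate thus moves by at most $g_i$.

If $a$ is central at time $t$, then $s_a$ is at most halved along the segment between its two count vectors. By Lemma 2.2(3), $a$ is proper at time $t'$, and
$$F^-(a)\text{ at time }t\ \le\ F(a)\text{ at time }t'\ \le\ F^+(a)\text{ at time }t. \tag{8}$$

*Lists.* The tracker keeps lists of candidates $\mathcal L_0\subseteq\dots\subseteq\mathcal L_J$ and numbers $\kappa_0,\dots,\kappa_J$. The list $\mathcal L_J$ holds all candidates, and $\kappa_J=-1$. A new candidate is added to all lists, and a candidate that disappears is removed from all lists.

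At time $t\ge0$, the tracker *refreshes* each level $i<J$ with $2^i\mid t$, in decreasing order of $i$ and with $g=g_i$:

- $\kappa_i$ becomes the maximum of $\kappa_{i+1}$ and the values $F^-$ of the central members of $\mathcal L_{i+1}$;
- $\mathcal L_i$ becomes the set of members of $\mathcal L_{i+1}$ that are non-central or have $F^+\ge\kappa_i$.

By (8) and downward induction on $i$, two invariants hold at all times. First, either $\kappa_i=-1$ or some proper side has score at least $\kappa_i$. Second, every candidate outside $\mathcal L_i$ is proper and has score less than $\kappa_i$.

So $\mathcal L_0$ contains all candidates of maximum score. The tracker scans $\mathcal L_0$, converts each maximizer to the first equivalent side of its feature under the original labels, and reports the first of these. This is correct on every sequence. The space bound and the worst-case time bound are immediate.

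*Time on i.i.d. sequences.* Over all paths, the sets $T$ cut $(dm)^{O(h)}$ subsets from any $3m$ points. Apply the VC inequality to every active set of the epoch, and to the set difference of every two of them. W.h.p., for all paths and restart times,
$$|E^t(T)-E^{t-2^i}(T)|=O\big(\sqrt{2^iL}\big)+2^i\cdot O\big(\sqrt{L/m}\big)=O\big(\sqrt{2^iL}\big).$$
Hence no check fails.

A restart, including the refreshes at time $0$, costs $O(d(|S\cap\pi|+1)L^2)$. A restart caused by $p>2/3$ comes at least $|S\cap\pi|/3$ updates after the previous one. So creation and all restarts cost $O(dmL^2)$.

Just after level $i$ is refreshed, no central candidate has $F^->\kappa_i$. For members of $\mathcal L_{i+1}$ this holds by construction. For the others, $F^-\le F<\kappa_{i+1}\le\kappa_i$. By Lemma A.1, w.h.p. $|\mathcal L_i|=O(d2^iL^4)$ after every refresh.

A list gains at most $2d$ members per update, so this bound holds at all times. It also holds trivially for $i=J$. A refresh of level $i$ thus costs $O(d2^iL^5)$, once every $2^i$ updates. Summing over the levels gives $O(dL^6)$ per update, which dominates all other costs. ∎

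### A.3 Supplementary material for Section 4

**Proof of Lemma 4.3.** We treat one label $y$, and take the union of the sets for the two labels. Let $M\le2dN$ be the number of sides. The function $\operatorname{dist}(a,b)=|(a\triangle b)\cap Q_y|$ is a pseudometric.

Following [15], give each side $c$ an independent exponential variable $X_c$ of mean $k$. The *center* of $a$ is the side $c$ that maximizes $X_c-\operatorname{dist}(a,c)$. It is at distance at most $\max_cX_c$ from $a$.

We have $\Pr[X_c>t+2k]\ge e^{-2}\Pr[X_c>t]$ for all real $t$. Conditioning on the other variables and summing over $c$, we see that with probability at least $e^{-2}$ the maximum for $a$ exceeds all other values by more than $2k$. In that case every $b$ with $\operatorname{dist}(a,b)\le k$ has the same center as $a$.

Repeat this for $O(\log M)$ independent rounds. With positive probability, every $a$ has such a round and all the variables are $O(k\log M)$. Let $U_a^k$ be the union of the sets $(a\triangle c)\cap Q_y$ over the centers $c$ of $a$. Its size is $O(k\log^2M)\le kL^2/2$. If $a$ and $b$ share a center $c$, then $a\triangle b\subseteq(a\triangle c)\cup(b\triangle c)$. ∎

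**Proof of Lemma 4.4.** Suppose both inequalities hold. Let $\nu$ be the smallest unweighted count of $a$. By exchanging the labels and complementing the sides, we may assume that $\nu$ counts positive examples. The set $D_1$ lies in both $a\cup b$ and $\bar a\cup\bar b$, so $|D_1|\le3\nu$.

Suppose $\Lambda,\Lambda'>0$ satisfy $A_1(w)+\Lambda A_0(w)\ge0\ge A_1(w')+\Lambda'A_0(w')$. Then
$$\frac{A_1(w)}{\Lambda}\ge-A_0(w)\ge-A_0(w')\ge\frac{A_1(w')}{\Lambda'},$$
and therefore
$$\sqrt{\delta|D_1|}\le A_1(w')-A_1(w)\le\Big|\frac{\Lambda'}{\Lambda}-1\Big|\cdot|A_1(w)|. \tag{9}$$
We apply (9) twice.

*First application.* By Lemma 2.2(1), we may take $\Lambda=\lambda$ and $\Lambda'=\lambda'$. Since $|A_1(w)|\le4|D_1|$, we get $|D_1|\ge\delta^{-3}/16$. Put $\iota=L^3/\sqrt\nu$ and $\zeta=L^3\delta^{3/2}$. Then $\iota=O(\zeta)$ and $\delta^2\le\zeta\le L^{-27}$. Under both $w$ and $w'$, each of the eight counts of $a$ and $b$ is within a factor $1+O(\iota)$ of its unweighted value.

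*Second application.* Regard $\Theta=p+\kappa R$ as a function of the weights, where
$$\kappa=\max(F(a),F(b)),\qquad R=\frac{n_Q-n_a-n_b}{s_a+s_b}.$$
Then $\Theta(w)$ is the quantity of Lemma 2.2(2) for the winner $a$, and $\Theta(w')$ is that for the winner $b$.

Write $\theta,s,n_Q$ for the unweighted values of $\theta_a,s_a,n_Q$. The numbers $p,\mu_a,\mu_{\bar a},\mu_b,\mu_{\bar b}$ are all $O(\theta)$. By the second formula for $F$ in Definition 2.1,
$$p=O(\theta),\qquad|\kappa|=O(\theta s/n_Q),\qquad|R|=O(n_Q/s).$$
The same formulas show that, for small $\eta$, changing each of the eight counts by a factor $1+O(\eta)$ changes $p$, $\kappa$ and $R$ by $O(\eta)$ times these bounds. So it changes $\Theta$ by $O(\eta\theta)$.

Taking $\eta=\iota$ shows that $\Theta(w)$ and $\Theta(w')$ are within $O(\iota\theta)$ of the unweighted value of $\Theta$. Next take $\eta=\delta^2$, and replace the counts of $b$ by those of $a$. By (7), this shows that the unweighted value is $\theta(1+O(\delta^2))$. Thus $\Theta(w)$ and $\Theta(w')$ are positive, with ratio $1+O(\iota)$.

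The last two paragraphs use only the relative errors of the eight counts. They therefore remain valid when the labels are exchanged and the sides complemented, which turns $\Theta$ into $1-\Theta$. So $1-\Theta(w)$ and $1-\Theta(w')$ are also positive, with ratio $1+O(\iota)$. By Lemma 2.2(2), we may use the odds of $\Theta(w)$ and $\Theta(w')$ in (9). This gives
$$\sqrt{\delta|D_1|}=O\big(\iota\,|A_1(w)|\big).$$

Finally, $|A_1(w)|$ is the difference between the weights of two sets, of sizes $\nu$ and $\nu(1\pm\delta^2)$. These are the set counted by $\nu$ and the corresponding set of $b$. So $|A_1(w)|=O(\zeta\nu)$. Together with $|A_1(w)|\le4|D_1|$, this yields $|A_1(w)|=O(\sqrt{\zeta\nu|D_1|})$. Hence
$$\delta=O(\iota^2\zeta\nu)=O(L^9\delta^{3/2}),$$
that is, $\delta=\Omega(L^{-18})$. This contradicts $\delta\le L^{-20}$. ∎
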